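\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\SL}{\mathrm{SL}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rp}{\mathring{p}}
\newcommand{\rF}{\mathring{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Loss of Lock and the Lyapunov Spectrum of Feature-based Homography Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies gradient observers on the Special Linear group that integrate a noisy velocity measurement and correct it with image features. The motion is bounded, gradients are taken in the right-invariant Euclidean metric, and the noise is white and excites all rotations and at least one further direction. We prove that every such observer built from smooth costs on the features diverges exponentially with probability one, for all gains and however weak the noise. For constant or periodic motion and noise coefficients, its Lyapunov exponents equal those obtained with the camera switched off. Exactly one further cost per feature, the logarithm of its unmeasured relative depth, has a measurable gradient. In the periodic case we compute the whole Lyapunov spectrum as a function of the gains on these terms and obtain a sharp threshold for keeping lock. Finally, for any fixed consistent set of oriented points and lines, adding the depth terms and a rotation reset gives an observer whose mean-square error, for sufficiently high gain, decays exponentially from every initial condition to a level set by the noise.
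\end{abstract}

\section{INTRODUCTION}

A camera that moves in front of a planar scene produces images related by homographies, and these can be identified with elements of $\SL(3)$. A recursive estimator predicts the current homography from velocity measurements and corrects it with features extracted from the image. Prediction alone, or dead reckoning, accumulates sensor noise without bound. The first task of the correction is to stop this drift.

Hua \emph{et al.} \cite{Hua16}, following \cite{Hamel11}, proposed an observer whose innovation is the gradient of a sum of costs, one for each point correspondence. It is an instance of a general design method for systems with symmetry \cite{Lageman,Mahony13,Khosravian}, and it has been extended to lines \cite{Hua20} and to image intensities \cite{Bouazza}. The stability theorems for these homography observers are local and assume exact data. Their robustness is supported by experiments. Bayesian filters that model the noise have been compared with them on simulated and real data \cite{Bernal}. To our knowledge, it has not been determined whether the feature-based correction stops the drift.

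In this paper, we show that it does not, and we identify the term that does. We work on $\SL(d)$, $d\ge3$, with features that are subspaces of any dimension. The motion is bounded, and the measured velocity carries white noise in all rotational directions and at least one other. For the metric used in \cite{Hua16}, a gradient that can be computed from one feature is the sum of the gradient of an output cost and a multiple of the gradient of a \emph{log-depth} cost. The latter cost cannot be measured, although its gradient can. The method of \cite{Mahony13} starts from output costs, so it gives this term zero gain.

Our main result, Theorem~\ref{th:main}, shows that exponential growth of the error is governed by the depth gains. When they vanish, the error diverges exponentially almost surely. Bounded reweighting, outlier rejection, reselection of features at each frame and resets of the attitude do not prevent this. When dead reckoning has uniform growth rates, as it does for periodic data, we obtain every Lyapunov exponent of the error from a concave majorant. The formula involves neither the output costs nor the positions of the features, and it gives a sharp threshold for keeping lock. Theorem~\ref{th:design} shows that the threshold can be met without losing accuracy. After a constant change of coordinates and a choice of weights, one adds the depth term to the innovation of \cite{Hua16} with any relative gain above $3/2$ (for $d=3$). This constant is the same for all consistent sets of oriented points and lines.

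Several ingredients come from other fields. Growth of the dead-reckoning error follows from the non-stationary Furstenberg theorem \cite{GK}. Our threshold has the same partial-sum form as the stability criterion for Brownian particles with rank-dependent drifts \cite{PalPitman}. The log-depth cost is the function minimised by Tyler's scatter estimator \cite{Tyler} and is of Kempf--Ness type \cite{KN}. For points, the coordinates we use are known as radial isotropic position \cite{Forster}, and they appear in projective shape analysis \cite{KentMardia}. Lemma~\ref{lem:key} adapts a majorisation argument of Hamilton and Moitra \cite{HM}. Hybrid mechanisms are a known way to remove undesired attitude equilibria \cite{Berkane}.

The paper has six sections. Section~\ref{sec:prelim} describes the model and classifies the measurable gradients. Section~\ref{sec:growth} proves the main theorem. Section~\ref{sec:design} constructs the observer with a depth term. Section~\ref{sec:app} gives an explicit spectrum and treats a camera whose linear velocity is not measured. Section~\ref{sec:concl} concludes.

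\section{Preliminary material}\label{sec:prelim}

\subsection{Notation}

We write $\langle X,Y\rangle=\tr(X^\top Y)$, $|\cdot|$ for the Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\cond A=\|A\|\|A^{-1}\|$. The letter $c$ denotes positive constants that may change from line to line. For a function $f$ on $\SL(d)$, the gradient $\nabla f(E)\in\mathfrak{sl}(d)$ is defined by
\[
\langle\nabla f(E),X\rangle=\tfrac{d}{ds}f(e^{sX}E)\big|_{s=0},\qquad X\in\mathfrak{sl}(d).
\]
This corresponds to the right-invariant metric of \cite{Hua16}.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $E\in\SL(d)$, and set
\[
s_k(E)=\log(\sigma_1\cdots\sigma_k)=\log\|\textstyle\bigwedge^kE\|,\qquad s_0=s_d=0.
\]
For a sequence $u_0,\dots,u_d$ let $D_ku=2u_k-u_{k-1}-u_{k+1}$. Unless otherwise stated, $1\le k\le d-1$. The $k$th \emph{gap} of $E$ is
\[
g_k(E)=D_ks(E)=\log(\sigma_k/\sigma_{k+1})\ge0,
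\]
so $s_k$ is concave in $k$. The sequence $\rho_k=k(d-k)/2$ satisfies $D_k\rho=1$. For $L,Z\in\SL(d)$ and all $j$,
\begin{equation}\label{eq:lip}
|\log\sigma_j(LEZ)-\log\sigma_j(E)|\le\log(\cond L\,\cond Z).
\end{equation}

For a subspace $F\subset\mathbb{R}^d$, let $P_F$ be the orthogonal projector onto $F$. Let $b(A,F)$ be the logarithm of the factor by which $A$ multiplies volumes in $F$. For two subspaces, let $\tau(F,\xi)$ be the singular value of $P_\xi P_F$ with index $\min(\dim F,\dim\xi)$. For fixed $F$, it vanishes only on a proper algebraic subset of the Grassmannian of $\xi$.

\subsection{Kinematics and measurements}

The state obeys $\dot H=HU$ on $\SL(d)$. A feature is a subspace $\rF_i$ of dimension $m_i\in\{1,\dots,d-1\}$, possibly oriented, and its measurement is $H^{-1}\rF_i$. For $d=3$, image points have $m_i=1$ and image lines have $m_i=2$. The velocity sensor delivers $U\,dt+dN$, where
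\[
dN=N_0(t)\,dt+\sum_{\ell=1}^rN_\ell(t)\circ dW^\ell,\qquad N_\ell(t)\in\mathfrak{sl}(d).
\]
Here $W$ is a standard Brownian motion for a filtration $(\cF_t)$, and $\circ$ denotes Stratonovich integration.

\begin{assumption}\label{as:bounded}
The functions $H$, $U$ and $N_0,\dots,N_r$ are deterministic and bounded, and the $N_\ell$ are Lipschitz.
\end{assumption}

\begin{assumption}\label{as:noise}
The tuple $(N_1,\dots,N_r)(t)$ stays in a compact set of tuples, each of which spans a space strictly containing $\mathfrak{so}(d)$.
\end{assumption}

Thus every gyroscope axis and one further velocity component are noisy. Assumption~\ref{as:noise} is unaffected if the noise is multiplied by any positive number.

The observers under study have the form
\begin{equation}\label{eq:obs}
d\hat H=\hat H\,(U\,dt+dN)-\Delta\hat H\,dt .
\end{equation}
The error $E=\hat HH^{-1}$ satisfies
\begin{equation}\label{eq:err}
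dE=E\,\Ad_H(dN)-\Delta E\,dt,
\end{equation}
and the output errors $E\rF_i=\hat H(H^{-1}\rF_i)$ are available to the observer.

\subsection{Measurable gradients}

\begin{lemma}\label{lem:class}
Let $\rF$ be a feature of dimension $m$ and $f\in C^1(\SL(d))$. Then $\nabla f(E)$ depends only on $E\rF$ if and only if
\begin{equation}\label{eq:class}
f(E)=f_0(E\rF)+w\,b(E,\rF)
\end{equation}
for a real number $w$ and a $C^1$ function $f_0$ on the output space. In that case, with $P=P_{E\rF}$,
\[
\nabla f(E)=(I-P)XP+w\big(P-\tfrac mdI\big),
\]
where $X$ is a bounded function of $E\rF$.
\end{lemma}

\begin{proof}
The derivative of $b(e^{sY}E,\rF)$ at $s=0$ is $\tr(PY)$, which gives the second term. The gradient of $f_0(E\rF)$ is orthogonal to all traceless $Y$ with $(I-P)YP=0$, so it has the form of the first term. It is a continuous function of $E\rF$, and the output space is compact.

Conversely, suppose that $\nabla f$ depends only on $E\rF$, and let $S$ stabilise $\rF$. The functions $f(ES)$ and $f(E)$ have the same gradient, so $f(ES)=f(E)+\chi(S)$, where $\chi$ is a continuous homomorphism from the stabiliser to $\mathbb{R}$. The stabiliser is a block triangular group with finitely many components, and the commutators of its Lie algebra span a subspace of codimension one. Hence $\chi=w\,b(\cdot,\rF)$ for some $w$. Then $f-w\,b(\cdot,\rF)$ is invariant under the stabiliser and descends to the output space.
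\end{proof}

For a point with unit bearings $\rp$ and $p$ in the two views, $b(E,\rF)=\log|\hat Hp|+\log|H^{-1}\rp|$. Up to the normalisation of $H$, the number $|H^{-1}\rp|$ is the ratio of the two depths of the point, which the camera does not measure. We call $w$ a \emph{depth gain}.

\begin{definition}\label{def:adm}
The observer \eqref{eq:obs} is \emph{admissible} if
\begin{equation}\label{eq:adm}
\Delta=S+\sum_{i=1}^n\Big[(I-P_i)X_iP_i+w_i\big(P_i-\tfrac{m_i}dI\big)\Big],
\end{equation}
where $P_i$ projects onto $E_t\rF_i(t)$ and the following hold.
\begin{enumerate}
\item The dimensions $m_i$ and the real gains $w_i$ are constant.
\item The matrices $X_i$ and $S=-S^\top$ are progressively measurable and bounded by a deterministic constant.
\item For some frame period $h>0$, each $\rF_i(t)$ is constant and $\cF_{jh}$-measurable on $[jh,(j+1)h)$.
\end{enumerate}
We also allow causal resets $\hat H\mapsto Q\hat H$ with $Q\in\SO(d)$, finitely many on each bounded interval.
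\end{definition}

The innovation of \cite{Hua16} has $S=0$, $w_i=0$ and $X_i=-k_i\rp_ie_i^\top$, with $e_i=E\rp_i/|E\rp_i|$. The gradient of any $C^1$ function of the output errors is likewise admissible with $w_i=0$. Robust weights and wrong matches affect only the $X_i$. The \emph{restoring rates} of an admissible observer are
\begin{equation}\label{eq:omega}
\omega_k=\sum_{i=1}^nw_i\Big(\min(k,m_i)-\frac{km_i}d\Big).
\end{equation}

\subsection{Dead reckoning}

Let $Z_{t,t'}$, $t'\ge t$, solve \eqref{eq:err} with $\Delta=0$ and $Z_{t,t}=I$. It is independent of $\cF_t$, and $Z_{t,t''}=Z_{t,t'}Z_{t',t''}$. For any bounded innovation,
\begin{equation}\label{eq:factor}
E_{t'}=L_{t,t'}E_tZ_{t,t'},\qquad \cond L_{t,t'}\le e^{c(t'-t)},
\end{equation}
where $L_{t,t}=I$, $\dot L=-\Delta L$, and $L\mapsto QL$ at resets. The growth rates of dead reckoning are
\begin{align*}
\Lambda_k^+&=\limsup_{T\to\infty}\ \tfrac1T\sup_t\Ex\, s_k(Z_{t,t+T}),\\
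\Lambda_k^-&=\liminf_{T\to\infty}\ \tfrac1T\inf_t\Ex\, s_k(Z_{t,t+T}).
\end{align*}
We call the data \emph{regular} if $\Lambda_k^+=\Lambda_k^-=:\Lambda_k$ for all $k$. By subadditivity, this holds when $(H,N_0,\dots,N_r)$ is constant or periodic. In that case $\Lambda_k$ is the sum of the first $k$ Lyapunov exponents of $Z$.

\begin{lemma}\label{lem:noise}
Under Assumptions~\ref{as:bounded} and \ref{as:noise}, the following hold.
\begin{enumerate}
\item[a)] For each $T$, all moments of $\sup_{u\le T}\cond Z_{t,t+u}$ are bounded uniformly in $t$. For $T\ge1$, the $L^2$ norm of $\log\cond Z_{t,t+T}$ is at most $cT$.
\item[b)] For $T>0$ and every nonempty open $O\subset\SL(d)$, $\inf_t\Pb(Z_{t,t+T}\in O)>0$.
\item[c)] The function
\[
q(\delta,u)=\sup_{t,F,\xi}\Pb\big(\tau(F,Z_{t,t+u}^\top\xi)\le\delta\big)
\]
is nonincreasing in $u$, and tends to $0$ with $\delta$ for each $u>0$.
\item[d)] $\Lambda_k^->0$ for every $k$.
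\end{enumerate}
\end{lemma}

\begin{proof}
Item a) is the standard moment bound for linear equations with bounded coefficients, combined with submultiplicativity of $\cond$.

By the Arzel\`a--Ascoli theorem, the shifted paths $(H,N_0,\dots,N_r)(t+\cdot)$ on $[0,T]$ have compact closure $\mathcal P$. Every path in $\mathcal P$ is Lipschitz and satisfies Assumption~\ref{as:noise}. The law of the corresponding solution $Z_T$ depends continuously on the path. Write $A_\ell=\Ad_HN_\ell$.

For b), fix a path. Since $\mathfrak{so}(d)$ is a maximal subalgebra, $A_1(0),\dots,A_r(0)$ generate $\mathfrak{sl}(d)$. Every $G\in\SL(d)$ is therefore a finite product of matrices $e^{sA_\ell(0)}$, $\ell\ge1$. Replace $dW$ by large controls on a short initial interval and by zero afterwards. The endpoint can then be made arbitrarily close to $GZ^0_T$, where $Z^0$ is the uncontrolled solution. By the support theorem \cite{SV}, such endpoints lie in the support of $Z_T$, which is thus all of $\SL(d)$. The probability of $O$ is positive and lower semicontinuous on $\mathcal P$, and b) follows.

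For c), note that $Z_u^\top\xi$ is a diffusion on a Grassmannian. The span of $A_1^\top,\dots,A_r^\top$ contains a conjugate of $\mathfrak{so}(d)$, which acts transitively. The diffusion is therefore elliptic and has a density for $u>0$. The probabilities in c) are upper semicontinuous functions of the path, $F$ and $\xi$, and decrease pointwise to zero with $\delta$. Dini's argument makes the convergence uniform. Monotonicity in $u$ follows by conditioning on the first part of the interval.

For d), we use \cite[Th.~1.5]{GK}. It concerns a compact set of laws on $\SL(d)$ with finite logarithmic moments, none of which maps some probability measure on projective space almost surely to one fixed measure. It gives $\lambda>0$ such that $\Ex\log\|G_j\cdots G_1\|\ge\lambda j$ for independent factors with laws in that set. The laws of $Z_1^\top$ qualify, because they have full support and $\SL(d)$ preserves no probability measure on projective space. Hence $\Lambda_1^->0$. Concavity gives $s_k\ge s_1/(d-1)$.
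\end{proof}

\section{Error growth for observers based on direct measurements}\label{sec:growth}

Assumptions~\ref{as:bounded} and \ref{as:noise} hold throughout this section.

\subsection{Behaviour of large errors}

When $g_k(E)$ is large, $E$ sends almost every direction close to one $k$-dimensional subspace. The noise keeps the features away from the exceptional directions. The next lemma shows that the output costs then have no effect on $s_k$.

\begin{lemma}\label{lem:window}
Consider an admissible observer and let $\epsilon>0$. For every sufficiently large $T$ there is $R>0$ such that, for all $t$ and $k$, on the event $g_k(E_t)\ge R$,
\begin{align*}
\Lambda_k^--\omega_k-\epsilon&\le\tfrac1T\Ex\big[s_k(E_{t+T})-s_k(E_t)\,\big|\,\cF_t\big]\\
&\le\Lambda_k^+-\omega_k+\epsilon .
\end{align*}
\end{lemma}

\begin{proof}
All expectations are conditional on $\cF_t$, and all estimates are uniform in $t$ and $E=E_t$. Write $L_u=L_{t,t+u}$ and $Z_u=Z_{t,t+u}$. Let $\alpha$ and $\xi$ be the spans of the first $k$ left and right singular vectors of $E$. Then
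\[
s_k(E_{t+T})-s_k(E)=s_k(Z_T)-T\omega_k+J_1+J_2+J_3,
\]
where
\begin{align*}
J_1&=b(Z_T^\top,\xi)-s_k(Z_T),\\
J_2&=s_k(L_TEZ_T)-s_k(E)-b(L_T,\alpha)-b(Z_T^\top,\xi),\\
J_3&=b(L_T,\alpha)+T\omega_k .
\end{align*}
It suffices to show that $\Ex|J_1|=o(T)$, and that $\Ex|J_2|$ and $\Ex|J_3|$ tend to zero as $R\to\infty$ for fixed $T$.

\emph{Step 1.} Factor $Z_T=Z_1Z'$ with $Z'=Z_{t+1,t+T}$, and let $\alpha'$ be spanned by the first $k$ left singular vectors of $Z'$. For every $k$-dimensional $\xi'$,
\[
b(Z'^\top,\xi')\ge s_k(Z')+k\log\tau(\alpha',\xi').
\]
Take $\xi'=Z_1^\top\xi$, which is independent of $\alpha'$. Outside an event of probability at most $q(\delta,1)$, we obtain $|J_1|\le k\log(\cond Z_1/\delta)$. In all cases $|J_1|\le k\log\cond Z_T$. Lemma~\ref{lem:noise}a) and the Cauchy--Schwarz inequality give
\[
\Ex|J_1|\le c\big(1+\log(1/\delta)+T\sqrt{q(\delta,1)}\big).
\]
Since $\delta\in(0,1)$ is arbitrary, $\Ex|J_1|=o(T)$.

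\emph{Step 2.} Fix $T$. Let $\mathcal G$ be the event that $\cond L_u\le K$ and $\cond Z_u\le K$ for all $u\le T$. Its probability tends to one as $K\to\infty$. The matrix $e^{-s_k(E)}\bigwedge^kE$ is within $e^{-R}$ of the rank-one matrix formed from unit $k$-vectors of $\alpha$ and $\xi$. Hence $|e^{J_2}-1|\le K^{2k}e^{-R}$ on $\mathcal G$. By \eqref{eq:lip}, $J_2$ is bounded in $L^2$. Letting $R\to\infty$ and then $K\to\infty$ gives $\Ex|J_2|\to0$.

\emph{Step 3.} Let $\Pi_u$ project onto $L_u\alpha$, and put $m=\min(k,m_i)$. We claim that, for each $i$,
\begin{equation}\label{eq:nest}
\Ex\int_0^T\big[m-\tr(\Pi_uP_i(t+u))\big]\,du\to0\quad(R\to\infty).
\end{equation}
The integrand lies in $[0,m]$. Split $E_{t+u}=E'+E''$, where $E'=L_uEP_\xi Z_u$. The matrix $E'$ has range $L_u\alpha$ and row space $Z_u^\top\xi$. On $\mathcal G$,
\[
\|E''\|\le K^2e^{-R}\sigma_k(E').
\]
Suppose that $\tau(\rF_i(t+u),Z_u^\top\xi)>\delta$. Then $\rF_i(t+u)$ contains an $m$-dimensional subspace $F_0$ on which $|E'x|\ge\delta\sigma_k(E')|x|$. Set $\zeta=K^2e^{-R}/\delta$, and take $R$ so large that $\zeta\le1/2$. For $x\in F_0$,
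\[
|(I-\Pi_u)E_{t+u}x|\le|E''x|\le2\zeta|E_{t+u}x|.
\]
Summing over an orthonormal basis of $E_{t+u}F_0$ shows that the integrand in \eqref{eq:nest} is at most $4m\zeta^2$.

It remains to bound the time during which $\tau\le\delta$. Let $t'$ be the later of $t$ and the last frame instant not exceeding $t+u$. Both $\rF_i(t+u)$ and $Z_{t,t'}^\top\xi$ are $\cF_{t'}$-measurable, so $\Pb(\tau\le\delta)\le q(\delta,t+u-t')$. The left side of \eqref{eq:nest} is thus at most
\[
m\Big[4T\zeta^2+T\,\Pb(\mathcal G^c)+\Big(\frac Th+2\Big)\int_0^hq(\delta,u)\,du\Big].
\]
Choosing $K$ large, $\delta$ small and then $R$ large proves the claim.

\emph{Step 4.} So far we have used only the boundedness of $\Delta$. Resets do not change $b(L_u,\alpha)$, and therefore
\begin{equation}\label{eq:J3}
J_3=\int_0^T\big(\omega_k-\langle\Pi_u,\Delta_{t+u}\rangle\big)\,du .
\end{equation}
Now insert \eqref{eq:adm}. The skew term contributes nothing. The matrix $P_i\Pi_uP_i$ has rank at most $m$. If $z_1,\dots,z_m\in[0,1]$ are its largest eigenvalues, then
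\[
|(I-P_i)\Pi_uP_i|^2=\sum_jz_j(1-z_j)\le m-\tr(\Pi_uP_i).
\]
By \eqref{eq:nest}, the contribution of $X_i$ tends to zero in mean. The $i$th depth term contributes $w_i(\tr(\Pi_uP_i)-km_i/d)$, which by \eqref{eq:nest} tends in mean to the $i$th summand of \eqref{eq:omega}. Hence $\Ex|J_3|\to0$.
\end{proof}

\begin{lemma}\label{lem:01}
Let $\Delta$ be bounded and $T,R'>0$. Suppose that an event $\mathcal A\in\cF_\infty$ satisfies $\Pb(\mathcal A|\cF_{jT})\ge\frac12$ on $\{\min_kg_k(E_{jT})\ge R'\}$ for every integer $j\ge0$. Then $\Pb(\mathcal A)=1$.
\end{lemma}

\begin{proof}
Write $E_t=Q_1\Sigma Q_2^\top$ with $Q_1,Q_2\in\SO(d)$ and ordered singular values. Let $\Sigma'\in\SL(d)$ be positive, diagonal and decreasing, with all gaps equal to $R''$. Let $O=\{G:\cond G<2\}$. If $Z_{t,t+T}\in Q_2\Sigma'O$, then \eqref{eq:lip} and \eqref{eq:factor} show that all gaps of $E_{t+T}$ exceed $R'$, provided $R''$ is large in terms of $R'$ and $T$.

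By compactness of $\SO(d)$, there are finitely many nonempty open sets such that each $Q_2\Sigma'O$ contains one of them. By Lemma~\ref{lem:noise}b), the event just described has conditional probability at least some fixed $p_0>0$. Thus $\Pb(\mathcal A|\cF_{jT})\ge p_0/2$ for all $j$. By L\'evy's zero--one law, the left side converges almost surely to the indicator of $\mathcal A$.
\end{proof}

\subsection{The Lyapunov spectrum}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:bounded} and \ref{as:noise}, consider an admissible observer with restoring rates \eqref{eq:omega} and any initial error $E_0\in\SL(d)$.
\begin{enumerate}
\item If $\omega_k<\Lambda_k^-$ for all $k$, then almost surely
\[
\liminf_{t\to\infty}\tfrac1t\log\|E_t\|>0 .
\]
\item If $\omega_k>\Lambda_k^+$ for all $k$, there are $\theta,c>0$, independent of $E_0$, such that $\limsup_{t\to\infty}\Ex\|E_t\|^\theta\le c$.
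\item Suppose that the data are regular. Set $v_k=\Lambda_k-\omega_k$ and $v_0=v_d=0$, and let $\bar v$ be the least concave majorant of $v$ on $\{0,\dots,d\}$. Then almost surely
\begin{equation}\label{eq:spectrum}
\lim_{t\to\infty}\tfrac1t\log\sigma_k(E_t)=\bar v_k-\bar v_{k-1},\quad 1\le k\le d .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we choose a small $\epsilon$, take $T$ and $R$ from Lemma~\ref{lem:window}, and write $s_k(j)$ and $g_k(j)$ for the values at time $jT$. By \eqref{eq:lip}, \eqref{eq:factor} and Lemma~\ref{lem:noise}a), the oscillation of $s_k$ over one step has uniformly bounded conditional exponential moments. It therefore suffices to work at the sampling times, using the Borel--Cantelli lemma for the almost sure statements.

We use the H\'ajek--R\'enyi--Chow inequality \cite{Chow} in the following form. If a martingale $M$ starts at zero and its increments have second moments at most $c$, then for $K,\gamma>0$,
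\begin{equation}\label{eq:HR}
\Pb\big(|M(j)|\le K+\gamma j\ \text{for all }j\big)\ge1-\frac c{\gamma K}.
\end{equation}
Put $x_k=s_k/\rho_k$ and $\phi=\max_kx_k$. Since $\rho_{k-1}+\rho_{k+1}=2\rho_k-1$,
\begin{equation}\label{eq:gap}
g_k\ge\phi-2\rho_k(\phi-x_k).
\end{equation}

\emph{Part 1.} Let $k(j)$ be an index at which $\phi(j)$ is attained, and let $Y_j=x_{k(j)}(j+1)-x_{k(j)}(j)$. Then $\phi(j+1)\ge\phi(j)+Y_j$. If $\phi(j)\ge R$, then $g_{k(j)}(j)\ge R$ by \eqref{eq:gap}. For small $\epsilon$, Lemma~\ref{lem:window} then bounds the conditional mean of $Y_j$ below by a constant $2\gamma>0$.

Restart the clock at any sampling time, condition on the past, and let $M$ be the sum of the centred $Y_j$. Choose $K$ so that the event in \eqref{eq:HR} has probability at least $\frac12$. If all initial gaps are at least $R+K$, then $s(0)-(R+K)\rho$ is concave, so $\phi(0)\ge R+K$. On the event in \eqref{eq:HR}, induction now gives $\phi(j)\ge R+\gamma j$ for all $j$. By Lemma~\ref{lem:01}, $\liminf\phi(j)/j\ge\gamma$ almost surely. Finally, $s_1\ge s_k/k$ gives $\log\|E\|\ge\phi/2$.

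\emph{Part 2.} For small $\epsilon$, the increment $Y$ of $x_k$ has conditional mean at most some $-\gamma_0<0$ whenever $g_k\ge R$. For $0<\theta\le1$, the conditional mean of $e^{\theta Y}$ is then at most $1-\theta\gamma_0+c\theta^2$. Fix $\theta$ so that this equals $1-2\gamma$ with $\gamma>0$, and let $\Phi=\sum_ke^{\theta x_k}$.

If $g_k<R$, then \eqref{eq:gap} gives $x_k\le\phi-(\phi-R)/(2\rho_k)$. These terms of $\Phi$, and their conditional means one step later, are $o(\Phi)$ as $\Phi\to\infty$. Hence
\[
\Ex[\Phi(j+1)|\cF_{jT}]\le(1-\gamma)\Phi(j)+c .
\]
Thus $\limsup\Ex\Phi(j)\le c/\gamma$. Since $\Phi\ge\|E\|^{\theta/\rho_1}$, Part 2 follows.

\emph{Part 3.} Call $k$ a \emph{corner} if $D_k\bar v>0$. At a corner, $\bar v_k=v_k$. Take any $\epsilon>0$ such that $(d^2+2)\epsilon\le D_k\bar v$ at all corners. Restart the clock at any sampling time, condition on the past, and write
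\[
s_k(j)=s_k(0)+jT\bar v_k+u_k(j)+M_k(j),
\]
where $M_k$ is the martingale part of $s_k$, started at zero. Then $u(0)=0$ and $u_0=u_d=0$. The increments of $u_k$ are bounded in absolute value by a constant $c_0$. When $g_k(j)\ge R$, Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:du}
\big|u_k(j+1)-u_k(j)-T(v_k-\bar v_k)\big|\le\epsilon T .
\end{equation}
Choose $K$ so that, with probability at least $\frac12$, $|M_k(j)|\le K+\epsilon Tj$ for all $k$ and $j$. Work on this event, and suppose that all initial gaps are at least $R'=R+4K+2c_0$. Then
\begin{equation}\label{eq:gj}
g_k(j)\ge R+2c_0+jT(D_k\bar v-4\epsilon)+D_ku(j).
\end{equation}

We first show by induction on $j$ that
\begin{equation}\label{eq:upper}
u_k(j)\le4\epsilon Tj\rho_k\quad\text{for all }k .
\end{equation}
Assume this at time $j$. If $u_k(j)\le4\epsilon Tj\rho_k-c_0$, the bound for $k$ persists at time $j+1$. Otherwise $D_ku(j)\ge4\epsilon Tj-2c_0$. Then \eqref{eq:gj} and $D_k\bar v\ge0$ give $g_k(j)\ge R$. By \eqref{eq:du}, $u_k$ increases by at most $\epsilon T\le4\epsilon T\rho_k$. This proves \eqref{eq:upper}.

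Next, $u_k(j)\ge-\epsilon Tj$ at every corner $k$. Indeed, if this holds at time $j$, then \eqref{eq:upper} gives $D_ku(j)\ge-(8\rho_k-2)\epsilon Tj$. Since $8\rho_k\le d^2$, \eqref{eq:gj} and the choice of $\epsilon$ give $g_k(j)\ge R$. Then \eqref{eq:du} yields the bound at time $j+1$.

Consequently,
\begin{align*}
\limsup_j s_k(j)/(jT)&\le\bar v_k+(4\rho_k+1)\epsilon,\\
\liminf_j s_k(j)/(jT)&\ge\bar v_k-2\epsilon .
\end{align*}
The first inequality holds for all $k$. The second holds at corners and at $k=0,d$. It extends to all $k$, because $s$ is concave and $\bar v$ is affine between these indices. By Lemma~\ref{lem:01}, both hold almost surely. Letting $\epsilon\to0$ along a sequence gives $s_k(E_t)/t\to\bar v_k$, which is \eqref{eq:spectrum}.
\end{proof}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{th:main}:
\begin{enumerate}
\item An observer with zero depth gains diverges exponentially almost surely, even if $E_0=I$. For regular data, its Lyapunov exponents are those of dead reckoning. This applies to the observer of \cite[Th.~1]{Hua16}, for all feature sets and all gains.
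\item For regular data, the error is bounded in probability if $\min_k(\omega_k-\Lambda_k)>0$. It diverges exponentially almost surely if this minimum is negative.
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case $\omega_k=0<\Lambda_k^-$ by Lemma~\ref{lem:noise}d). For regular data, $v=\Lambda$ is already concave. In the second case, use Part 2 of the theorem, or observe that one positive $v_k$ forces $\bar v_1>0$.
\end{proof}

\begin{remark}
Corollary~\ref{cor} is compatible with local stability and with good experimental performance. When the noise is weak, the excursion in Lemma~\ref{lem:01} may take a very long time to occur, and we do not estimate that time. The corollary says that lock is eventually lost for good. For regular data, the gains do not affect the subsequent rate of divergence.
\end{remark}

\subsection{Other metrics and gain matrices}

For costs that ignore the orientation of the features, the choice of metric is immaterial.

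\begin{proposition}\label{prop:metric}
Let Assumptions~\ref{as:bounded} and \ref{as:noise} hold with constant or periodic data. Let $f(E)=f_0(E\rF_1,\dots,E\rF_n)$, where the features are fixed and $f_0$ is $C^1$ on the product of the unoriented Grassmannians. Let $\Delta=\mathcal K_t\nabla f(E)$, where $\mathcal K_t$ is a progressively measurable symmetric operator with spectrum in a fixed interval $[\kappa_1,\kappa_2]\subset(0,\infty)$. Then $s_k(E_t)/t\to\Lambda_k$ almost surely, for every $k$ and every $E_0$.
\end{proposition}

\begin{proof}
Suppose that all gaps of $E_t$ are at least $R$. Let $\alpha_i$ be the span of its first $m_i$ left singular vectors, and set $\bar f(L)=f_0(L\alpha_1,\dots,L\alpha_n)$. Steps 1--3 of Lemma~\ref{lem:window} apply. By \eqref{eq:nest} with $k=m_i$ and uniform continuity,
\[
\Ex\int_0^T|\nabla f(E_{t+u})-\nabla\bar f(L_u)|\,du\to0\quad(R\to\infty).
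\]
Moreover,
\[
\tfrac d{du}\bar f(L_u)\le-\kappa_1|\nabla f|^2+c\,|\nabla f-\nabla\bar f| .
\]
Since $\bar f$ is bounded, $\Ex\int_0^T|\Delta|^2du$ is bounded independently of $T$ once $R$ is large enough in terms of $T$. By \eqref{eq:J3} with $\omega_k=0$, we get $\Ex|J_3|\le c\sqrt T$. So Lemma~\ref{lem:window} holds with $\omega=0$ on the event that \emph{all} gaps are at least $R$.

An i.i.d.\ product in $\SL(d)$ with finite logarithmic moment and Zariski-dense support has distinct Lyapunov exponents \cite{GM}. By Lemma~\ref{lem:noise}, therefore, $D_k\Lambda>0$ for all $k$. Use the notation of Part 3 above with $\bar v=\Lambda$ and $8\epsilon\le\min_kD_k\Lambda$. Equations \eqref{eq:du} and \eqref{eq:gj} show by induction that $|u_k(j)|\le\epsilon Tj$ and that all gaps stay at least $R$. Lemma~\ref{lem:01} and $\epsilon\to0$ complete the proof.
\end{proof}

\section{Observer design on $\SL(d)$ with a depth term}\label{sec:design}

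Depth terms can confine the error, but they could also displace the equilibrium $E=I$ or create false minima. We now show how to avoid both.

\subsection{Balanced coordinates}

In this section the features are fixed oriented points and hyperplanes, represented by unit bearings or unit normals $\rp_i$. For a point, put $\varepsilon_i=1$ and $E^{(i)}=E$. For a hyperplane, put $\varepsilon_i=-1$ and $E^{(i)}=E^{-\top}$. The output errors are $e_i=E^{(i)}\rp_i/|E^{(i)}\rp_i|$.

\begin{definition}
The features are \emph{consistent} if the only matrices leaving all the subspaces $\rF_i$ invariant are the multiples of $I$.
\end{definition}

The consistent point sets of \cite{Hua16} have this property, as the proof of \cite[Lem.~1]{Hua16} shows. Replacing $H$ and $\hat H$ by $GH$ and $G\hat H$, and $\rp_i$ by the direction of $G^{(i)}\rp_i$, changes neither the kinematics, nor the measurements, nor the rates $\Lambda_k^\pm$.

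\begin{lemma}\label{lem:bal}
For consistent features, there are such a change of coordinates $G\in\SL(d)$ and weights $k_i>0$, with $\sum_ik_i=1$, for which
\begin{equation}\label{eq:bal}
\sum_i\varepsilon_ik_i\big(\rp_i\rp_i^\top-\tfrac1dI\big)=0 .
\end{equation}
\end{lemma}

\begin{proof}
The function $G\mapsto\sum_i|G^{(i)}\rp_i|^2$ is proper. Otherwise it would be bounded along a sequence with $\sigma_1\to\infty$ and $\sigma_d\to0$, whose first and last right singular vectors converge to $v$ and $u$. Then $v^\top\rp_i=0$ for all points and $u^\top\rp_i=0$ for all hyperplanes. The matrix $uv^\top$ would leave every feature invariant, contradicting consistency.

At a minimiser, the vectors $y_i=G^{(i)}\rp_i$ satisfy $\sum_i\varepsilon_iy_i^\top Xy_i=0$ for all traceless $X$. Take $k_i$ proportional to $|y_i|^2$.
\end{proof}

For points alone, one can take $G$ proportional to $(\sum_i\rp_i\rp_i^\top)^{-1/2}$. From now on we assume consistency and \eqref{eq:bal}.

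\subsection{Observer design}

Define
\begin{gather*}
C(E)=\sum_i\frac{k_i}2|e_i-\rp_i|^2,\qquad B(E)=\sum_ik_i\log|E^{(i)}\rp_i|,\\
V=C+\beta B,\qquad C_*(E)=\min_{Q\in\SO(d)}C(QE).
\end{gather*}
The proposed innovation is $\Delta=\kappa\nabla V$, with $\kappa>0$. Writing $\pi_e=I-ee^\top$,
\begin{align}
\nabla V={}&-\sum_{\varepsilon_i=1}k_i\pi_{e_i}\rp_ie_i^\top+\sum_{\varepsilon_i=-1}k_ie_i\rp_i^\top\pi_{e_i}\notag\\
&+\beta\sum_i\varepsilon_ik_i\big(e_ie_i^\top-\tfrac1dI\big).\label{eq:new}
\end{align}
The first line is the gradient of the usual point and line cost \cite{Hua16,Hua20}. The observer is admissible with $w_i=\kappa\beta k_i$.

We also consider the following \emph{reset rule} with threshold $\eta>0$: whenever $C-C_*\ge\eta$, replace $\hat H$ by $Q\hat H$, where $Q$ attains $C_*$. Finding $Q$ from the $e_i$ is Wahba's problem \cite{Wahba}, which is solved by one singular value decomposition. Between resets, $E$ lies in
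\[
\mathcal D_\eta=\{C\le C_*+\eta\}.
\]
Resets cannot accumulate. Indeed, $C=C_*$ after each one, and by \eqref{eq:factor} the pieces of a trajectory are bounded and equicontinuous on bounded time intervals.

\begin{lemma}\label{lem:proper}
Let $\beta>0$. The function $V$ is nonnegative and proper. Both $V$ and $C$ vanish only at $I$, where their Hessians are positive definite. Outside a compact set, $C_*$ is bounded below by a positive constant.
\end{lemma}

\begin{proof}
If $C(E)=0$, consistency makes $E$ a positive multiple of $I$, so $E=I$. The Hessian of $C$ at $I$ vanishes only on traceless matrices that leave all features invariant, so it is positive definite.

For symmetric traceless $X\ne0$, the function $s\mapsto B(e^{sX})$ is convex, being a positive combination of logarithms of sums of exponentials. At $s=0$ its value is zero, its derivative is zero by \eqref{eq:bal}, and its second derivative is $2\sum_ik_i|\pi_{\rp_i}X\rp_i|^2>0$. Thus $b_0=\min_{|X|=1}B(e^X)>0$. By convexity,
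\[
B(e^X)\ge b_0|X|,\qquad|\nabla B(e^X)|\ge b_0\qquad(|X|\ge1).
\]
Both $B$ and $|\nabla B|$ are invariant under left rotations. Hence $B$ is nonnegative and proper, and the claims about $V$ follow. Finally, \eqref{eq:bal} gives
\[
|\nabla B|=\Big|\sum_i\varepsilon_ik_i(e_ie_i^\top-\rp_i\rp_i^\top)\Big|\le\sqrt{8C}.
\]
So $C_*\ge b_0^2/8$ outside a compact set.
\end{proof}

To measure the distance from $E$ to the rotations, put $a_j=\log\sigma_j(E)$ and
\[
\Psi=\prod_{j<l}\frac{\sigma_j^2+\sigma_l^2}2=\prod_{j<l}\cosh(a_j-a_l),\qquad\psi=\tfrac12\log\Psi .
\]
The first product is a polynomial in the entries of $E$. The factors with indices $(1,2)$, $(2,d)$ and $(1,d)$ show that $(\cond E)^2\le8\Psi$.

\begin{lemma}\label{lem:key}
For $\beta>0$, everywhere on $\SL(d)$,
\begin{equation}\label{eq:key}
\langle\nabla V,\nabla\psi\rangle\ge\big(\beta+\tfrac12\big)C_*-(d-1)C .
\end{equation}
\end{lemma}

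\begin{proof}
Write $E=Q_1\Sigma Q_2^\top$ with $Q_1,Q_2\in\SO(d)$. Then
\[
\Theta:=\nabla\psi=Q_1\operatorname{diag}(\theta_j)Q_1^\top,\quad\theta_j=\tfrac12\sum_l\tanh(a_j-a_l).
\]
We have $\sum_j\theta_j=0$ and $\theta_1-\theta_d\le d-1$. Keeping the terms $l=j,j+1$ gives $\theta_j-\theta_{j+1}\ge\tanh g_j$.

Fix a feature and let $x=Q_2^\top\rp_i$ and $y=Q_1^\top e_i$. For some real $\bar a$, we have $y_j=e^{\varepsilon_i(a_j-\bar a)}x_j$. The numbers $z_j=\varepsilon_i(y_j^2-x_j^2)$ sum to zero, and each is zero or has the sign of $a_j-\bar a$. Their partial sums are therefore nonnegative. Direct calculation gives
\[
\tfrac12|y-x|^2=\sum_jz_j\theta_j',\qquad\theta'_j=\tfrac12\tanh\frac{a_j-\bar a}2 .
\]
Since $\theta_j'-\theta_{j+1}'\le\tanh(g_j/4)\le\theta_j-\theta_{j+1}$, summation by parts yields $\frac12|y-x|^2\le\sum_jz_j\theta_j$. Multiply by $k_i$ and sum over the features. The terms in $x_j^2$ cancel by \eqref{eq:bal}, leaving
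\begin{equation}\label{eq:HM}
C_*(E)\le C(Q_2Q_1^\top E)\le\langle\nabla B,\Theta\rangle .
\end{equation}

Next, for unit vectors $e,p$ and $\tilde e=e-p$,
\[
-2(\pi_ep)^\top\Theta e=e^\top\Theta e-p^\top\Theta p+\tilde e^\top\Theta\tilde e-|\tilde e|^2e^\top\Theta e .
\]
The last two terms together have absolute value at most $(d-1)|\tilde e|^2$. Apply this to $(e_i,\rp_i)$, multiply by $\varepsilon_ik_i/2$, and sum. Using \eqref{eq:bal} again,
\[
\langle\nabla C,\Theta\rangle\ge\tfrac12\langle\nabla B,\Theta\rangle-(d-1)C .
\]
Together with \eqref{eq:HM}, this proves \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{th:design}
Consider fixed consistent oriented points and hyperplanes satisfying \eqref{eq:bal}, and the observer \eqref{eq:obs} with $\Delta=\kappa\nabla V$, $\kappa>0$ and $\beta>d-\frac32$.
\begin{enumerate}
\item With exact velocity and no resets, $I$ is locally exponentially stable, and $E_t\to I$ for all $E_0$ outside a closed set of measure zero.
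\item Under Assumptions~\ref{as:bounded} and \ref{as:noise}, with or without resets, the error is bounded in probability if $\kappa\beta>d\max_j\Lambda_j^+$.
\item Use the reset rule with $\eta$ sufficiently small in terms of the weighted features and $\beta$. Let Assumption~\ref{as:bounded} hold, and put $\nu_0=\sup_t|N_0|$ and $\nu_1^2=\sup_t\sum_{\ell\ge1}|N_\ell|^2$. There are $c_1,c_2,c_3>0$ and a continuous function $c_4$, independent of $\kappa$ and of the noise, such that $\kappa\ge c_1(\nu_0+\nu_1^2)$ implies, for all $E_0$ and $t$,
\[
\Ex|E_t-I|^2\le c_4(E_0)e^{-c_2\kappa t}+c_3\Big(\frac{\nu_0^2}{\kappa^2}+\frac{\nu_1^2}\kappa\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Local exponential stability follows from Lemma~\ref{lem:proper}. Let $E\ne I$ be a critical point of $V$. If $C=C_*$ there, \eqref{eq:key} would give $C=0$. Hence $C>C_*$.

Put $A=\sum_ik_ie_i\rp_i^\top$. For $Q\in\SO(d)$,
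\[
V(QE)-V(E)=C(QE)-C(E)=\tr\big((I-Q)A\big).
\]
Criticality makes $A$ symmetric. Decompose $Q$ into rotations by angles $\vartheta_l$ in orthogonal planes $F_l$. The difference above equals $\sum_l(1-\cos\vartheta_l)\tr(P_{F_l}A)$. It is negative for some $Q$, so $\tr(P_FA)<0$ for some plane $F$. Rotation in that plane is a direction in which the Hessian of $V$ is negative.

Since $V$ is proper and analytic, every trajectory converges to a single critical point \cite{Loj}. By the centre-stable manifold theorem \cite[Th.~III.7]{Shub}, each critical point other than $I$ has a neighbourhood in which the trajectories that stay forever lie in a submanifold of positive codimension. Countably many such neighbourhoods cover these critical points. The preimages of the submanifolds under the flow at integer times form a null set. The basin of $I$ contains the complement of this set and is open.

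\emph{Part 2.} For points and hyperplanes, \eqref{eq:omega} gives $\omega_j\ge\kappa\beta/d$. Apply Theorem~\ref{th:main}.

\emph{Part 3.} On $\mathcal D_\eta$, \eqref{eq:key} gives
\begin{equation}\label{eq:flow}
\langle\nabla V,\nabla\psi\rangle\ge\big(\beta-d+\tfrac32\big)C_*-(d-1)\eta .
\end{equation}
A critical point in $\mathcal D_\eta$ thus has $C\le c\eta$. By Lemma~\ref{lem:proper}, for small $\eta$ it must be $I$. By the same lemma, after reducing $\eta$, the right side of \eqref{eq:flow} is at least some $\gamma>0$ wherever $\Psi$ exceeds some $\Psi_0>1$.

Choose a smooth nondecreasing $\chi$ that vanishes on $[0,\Psi_0]$ and has slope one on $[\Psi_0+1,\infty)$. Set $\cL=V+\chi(\Psi)$. This function is positive away from $I$, comparable to $|E-I|^2$ near $I$, and comparable to $\Psi$ at infinity. In particular, $|E-I|^2\le c\cL$. Resets decrease $\cL$. On $\mathcal D_\eta$,
\[
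\langle\nabla V,\nabla\cL\rangle\ge|\nabla V|^2+2\gamma\chi'(\Psi)\Psi\ge3c_2\cL
\]
for some $c_2>0$. Here the first term suffices on the compact set $\Psi\le\Psi_0+1$, where $I$ is the only critical point in $\mathcal D_\eta$ and is nondegenerate. The second term suffices elsewhere.

The noise acts through the derivatives $\partial_Xf(E)=\frac d{ds}f(Ee^{sX})|_{s=0}$. Let $|X|\le1$. Direct differentiation bounds $|\partial_XV|$ and $|\partial_X^2V|$ by $c(\cond E)^2$, hence by $c\Psi$. The same bound holds for the derivatives of $\Psi$. Indeed, $Y\mapsto\Psi(EY)/\Psi(E)$ is a polynomial of fixed degree on all matrices, and it is bounded on $\|Y\|\le2$ uniformly in $E$ because $\sigma_j(EY)\le\|Y\|\sigma_j(E)$. Consequently
\[
|\partial_X\cL|\le c(\sqrt{\cL}+\cL),\qquad|\partial_X^2\cL|\le c(1+\cL).
\]
By It\^o's formula, the drift of $\cL(E_t)$ is at most
\[
-3c_2\kappa\cL+c\nu_0(\sqrt{\cL}+\cL)+c\nu_1^2(1+\cL).
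\]
For $c_1$ large, Young's inequality bounds this by $-c_2\kappa\cL+c(\nu_0^2/\kappa+\nu_1^2)$. Apply It\^o's formula to $e^{c_2\kappa t}\cL(E_t)$, localise, and use Fatou's lemma to obtain the stated estimate.
\end{proof}

\section{Application to robotic systems}\label{sec:app}

\subsection{A rotating camera with isotropic noise}

Let $H(t)\in\SO(d)$ with bounded angular velocity. Let $N_0=0$, and let the other $N_\ell$ be $\nu>0$ times an orthonormal basis of $\mathfrak{sl}(d)$. The law of $Z$ then does not depend on the motion. The exponents of this isotropic process are $\nu^2(d+1-2k)/2$ \cite{Newman}, so $\Lambda_k=\nu^2\rho_k$.

Take $d=3$ and any admissible observer with point features and total depth gain $w=\sum_iw_i\ge0$. Then $v_1=\nu^2-2w/3$ and $v_2=\nu^2-w/3$. By \eqref{eq:spectrum}, the Lyapunov exponents of the error are
\[
\begin{cases}
\big(\nu^2-\tfrac{2w}3,\ \tfrac w3,\ \tfrac w3-\nu^2\big),&0\le w\le\nu^2,\\[2pt]
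\big(\nu^2-\tfrac w3\big)\big(\tfrac12,\ \tfrac12,\ -1\big),&\nu^2\le w\le3\nu^2,\\[2pt]
(0,0,0),&w\ge3\nu^2 .
\end{cases}
\]
In the first regime the singular values separate at three distinct rates when $w<\nu^2$. In the second, the two largest share a common rate while the smallest still collapses when $w<3\nu^2$. The error is bounded in probability for $w>3\nu^2$.

\subsection{Observer with unmeasured linear velocity}

For $d=3$, Hua \emph{et al.} \cite[Sec.~IV]{Hua16} consider
\[
U=\Omega_\times+\Gamma-\tfrac13\tr(\Gamma)I,\qquad\dot\Gamma=\mathcal S\Gamma,
\]
where only the angular velocity $\Omega$ is measured and $\mathcal S\Gamma$ is either $[\Gamma,\Omega_\times]$ or $\Gamma\Omega_\times$. Their convergence result is local. We retain their structure and change the innovation:
\begin{equation}\label{eq:PI}
\begin{aligned}
\dot{\hat H}&=\hat H\hat U-\kappa(\nabla V)\hat H,\\
\hat U&=\Omega_\times+\hat\Gamma-\tfrac13\tr(\hat\Gamma)I,\\
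\dot{\hat\Gamma}&=\mathcal S\hat\Gamma-k_I\Ad_{\hat H^\top}\nabla V .
\end{aligned}
\end{equation}

\begin{proposition}
Let the features and $\eta$ be as in Part 3 of Theorem~\ref{th:design}, with $\beta>\frac32$ and $\kappa,k_I>0$. Suppose that the measurements are exact and that $H$ and $\Omega$ are bounded. Then, from every initial condition, the observer \eqref{eq:PI} with the reset rule makes finitely many resets, $E\to I$ and $\hat U-U\to0$.
\end{proposition}

\begin{proof}
Between resets,
\[
\dot E=-\big(\kappa\nabla V+\Ad_{\hat H}(U-\hat U)\big)E .
\]
The operator $\mathcal S$ is skew-adjoint and $\nabla V$ is traceless. Hence $V+|\Gamma-\hat\Gamma|^2/(2k_I)$ has derivative $-\kappa|\nabla V|^2$. Each reset lowers it by at least $\eta$, so there are finitely many resets.

Since $V$ is proper, $E$ and $\Gamma-\hat\Gamma$ are bounded, and so are their derivatives after the last reset. Barbalat's lemma gives $\nabla V\to0$. The only critical point in the closed set $\mathcal D_\eta$ is $I$, so $E\to I$. Because $|\Gamma|$ is constant, $\dot H$ is bounded and $\dot E$ is uniformly continuous. A second application of Barbalat's lemma gives $\dot E\to0$, and therefore $U-\hat U\to0$.
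\end{proof}

\section{Conclusions}\label{sec:concl}

Along bounded motions and under the noise of Assumption~\ref{as:noise}, admissible observers built only from output costs lose lock almost surely. For regular data, the Lyapunov spectrum of the error is determined by the dead-reckoning rates and the restoring rates of the depth terms, and comparing the two gives a sharp threshold. The depth terms can be computed from the same features as the usual innovation. In balanced coordinates, with rotation resets and sufficient gain, they give a global mean-square error bound.

The divergence results concern observers that integrate a measured velocity. They do not cover an estimated velocity as in \eqref{eq:PI}, unbounded innovations, or general gain matrices combined with orientation-dependent costs. We have also not decided whether the error is bounded in probability exactly at the threshold, where all its exponents vanish.

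\end{document}
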